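# Variance-Reduced Trace Estimation by Eliminating One Coordinate at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioning lowers the sampling error of the trace estimates used to train Gaussian processes. The theorem of Wenger, Pleiss, Hennig, Cunningham and Gardner that quantifies this effect rests on the Hanson–Wright inequality. Here, we prove it from scratch by a short induction. Averaging over one coordinate of a random vector changes the matrix by a rank-one term, and the triangle inequality controls this change. For random signs, the only estimates needed beyond algebra are $\cosh t\le e^{t^2/2}$ and Markov's inequality. We obtain the published form of the theorem in full, with explicit constants. The preprint claims a faster rate, which is false in general. We determine exactly when that rate holds and recover it in all those cases.

## 1 Introduction

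Training a Gaussian process requires the log-determinant of a large kernel matrix and its derivatives. Each is the trace of a matrix $A$ that is too expensive to form. Wenger et al. [1, 2] compute the trace of an approximation $\tilde A$, obtained from a preconditioner, and apply Hutchinson's estimator [3] to a residual $\Delta$. Their main theorem ([1, Theorem 2], corrected in [2, Theorem 1]) turns a bound on $\|\Delta\|_F$ into a high-probability error bound. If the residual decays exponentially, $O(\log\varepsilon^{-1})$ random vectors achieve error $\varepsilon$.

The difficulty lies in bounding a random quadratic form whose matrix may be indefinite, with no loss in the dimension. In [1] this is delegated to the Hanson–Wright inequality [4, 5]. The simplest earlier proof of that inequality known to us, due to Ziemann [6], removes the diagonal, replaces the coordinates by Gaussians, diagonalizes, estimates chi-squared Laplace transforms and restores the diagonal. We show that the passage to a Gaussian quadratic form can be omitted.

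**Contribution** This paper gives a self-contained proof of the main theorem.

- We lift a one-variable inequality to quadratic forms, with the same constant, by a single induction (Lemma 1). The theorem then follows from Markov's inequality (Theorem 1).
- We cover every type of random vector in [1, Table 1] and [2]. This includes normalized Gaussian vectors, for which the hypotheses of [2] are only conjectured there.
- We show that the rate is optimal and identify the valid cases of the preprint's statement (Proposition 1).

## 2 Background

Throughout, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_2$ is the Euclidean or spectral norm.

**Stochastic Trace Estimation** Let $z_1,\dots,z_\ell$ be independent copies of a random vector $z\in\mathbb R^n$ with $\mathbb E[zz^\top]=I$. Hutchinson's estimator and its one-sample error are

$$\tau_\ell(M)=\frac1\ell\sum_{i=1}^\ell z_i^\top Mz_i,\qquad Q_M(z)=z^\top Mz-\operatorname{tr}(M).$$

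**Random Vectors** A centered variable $x$ is *sub-Gaussian* with variance proxy $\sigma^2$ if $\mathbb E e^{tx}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$. A vector $z$ has *convex concentration* with constant $\beta\ge1$ if

$$\mathbb P\big(|f(z)-\mathbb Ef(z)|\ge t\big)\le2e^{-t^2/\beta^2}$$

for all $t>0$ and all convex 1-Lipschitz $f$.

The proof in [1] concerns vectors of length $\sqrt n$ with independent, centered, unit-variance entries. These are exactly the Rademacher vectors, since $\sum_j\operatorname{Var}(z_j^2)=\operatorname{Var}\|z\|_2^2=0$. The published version [2] instead assumes convex concentration of $(z_1,\dots,z_\ell)$, which each $z_i$ inherits. Table 1 includes both settings and the other vectors discussed in [1].

**Table 1:** *Constants for different random vectors.* In every row $\mathbb E[zz^\top]=I$.

| Type of $z$ | Constant $c$ |
|---|---|
| Rademacher | $2$ |
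| Standard Gaussian, with or without normalization to length $\sqrt n$ | $3$ |
| Independent sub-Gaussian entries | $32\sigma^4$ |
| Convex concentration | $2^{14}\beta^4$ |
| Any vector of length $\sqrt n$, such as $\sqrt n\,e_j$ with $j$ uniform | $n^2$ |

## 3 Variance Reduction via Elimination

Viewed as a function of one coordinate $x$, the error $Q_M(z)$ is a constant plus a term $d(x^2-1)+2sx$. We therefore start from the scalar inequality

$$\mathbb E\exp\big(d(x^2-1)+2sx\big)\le\exp\big(c(d^2+s^2)\big)\qquad\text{for all }|d|\le\tfrac1{2c},\ s\in\mathbb R.\tag{1}$$

For a random sign the left side is $\cosh(2s)\le e^{2s^2}$, so (1) holds with $c=2$.

Since $s$ is linear in the other coordinates, the term $cs^2$ is again a quadratic form. Averaging over $x$ thus leaves a problem of the same kind in one dimension less, and induction gives the following.

**Lemma 1** (Elimination)
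*Let $z\in\mathbb R^n$ have independent entries, each satisfying (1) with the same $c>0$. Then*

$$\mathbb E\exp\big(Q_M(z)\big)\le\exp\big(c\|M\|_F^2\big)\qquad\text{for all symmetric }M\text{ with }\|M\|_F\le\tfrac1{2c}.\tag{2}$$

### 3.1 Variance-Reduced Stochastic Trace Estimation

Inequality (2) is the only property of the random vectors that the main theorem uses.

**Theorem 1** (Variance-reduced Stochastic Trace Estimation [1, 2])
*Let $z$ and $c$ be as in any row of Table 1, and set $c_H=8c$. Let $A,\tilde A,\Delta\in\mathbb R^{n\times n}$ satisfy*

$$\operatorname{tr}(A)=\operatorname{tr}(\tilde A)+\operatorname{tr}(\Delta),\qquad\|\Delta\|_F\le c_\Delta\,g(\ell)\,\|A\|_F\tag{3}$$

*for some $c_\Delta>0$ and $g:\mathbb N\to(0,\infty)$. If $\delta\in(0,\frac12]$ and $\ell\ge c_H\log(\delta^{-1})$, then with probability at least $1-\delta$ the estimator $\tau=\operatorname{tr}(\tilde A)+\tau_\ell(\Delta)$ satisfies*

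$$|\tau-\operatorname{tr}(A)|\le c_\Delta\sqrt{c_H\log(\delta^{-1})}\;\ell^{-1/2}g(\ell)\,\|A\|_F.\tag{4}$$

The matrices need not be symmetric or definite, and $g$ need not be monotone. Section S1 contains the entire proof for Rademacher vectors. Section S2 checks (2) for the other rows of Table 1.

For fixed $\delta$, $c$ and $c_\Delta$, error $\varepsilon\|A\|_F$ is reached with $O(\varepsilon^{-2/(2p+1)})$ vectors if $g(\ell)=\ell^{-p}$ with $p\ge0$. It is reached with $O(\log\varepsilon^{-1})$ vectors if $g$ decays exponentially.

### 3.2 Optimality of the Rate

The bound (4) is that of [2, Theorem 1]. The preprint [1, Theorem 2] assumes $g(\ell)\le\ell^{-1/2}$. Its sample-size condition, as used in its proof, amounts to claiming (4) with $g(\ell)^2$ in place of $\ell^{-1/2}g(\ell)$. The discrepancy arises in [1, Lemma S6], where $\ell^{-1/2}$ is replaced by the smaller number $g(\ell)$ in an upper bound.

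**Proposition 1** (Range of Validity of the Preprint's Rate)
*Let $0<g(\ell)\le\ell^{-1/2}$ for all $\ell\in\mathbb N$, and put $\gamma=\inf_\ell\sqrt\ell\,g(\ell)$. Consider Theorem 1 with $g(\ell)^2$ in place of $\ell^{-1/2}g(\ell)$.*

*(a) If $\gamma>0$, this statement holds with $c_H=8c/\gamma^2$.*

*(b) If $\gamma=0$, it fails for every choice of $c_H$, even for Rademacher vectors and positive definite $2\times2$ matrices.*

Theorem 1 therefore implies the preprint's statement for every $g$ for which that statement is true. The advertised $O(\log\varepsilon^{-1})$ sample size is unaffected by the correction.

### 3.3 Log-Marginal Likelihood and its Derivative

For a positive definite kernel matrix $K$ and preconditioner $P$, the trace identity in (3) holds for both choices

$$\begin{aligned}
A&=\log K,&\tilde A&=\log P,&\Delta&=\log(P^{-1/2}KP^{-1/2}),\\
A&=K^{-1}\tfrac{\partial K}{\partial\theta},&\tilde A&=P^{-1}\tfrac{\partial P}{\partial\theta},&\Delta&=A-\tilde A.
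\end{aligned}$$

Under the residual assumption in (3), Theorem 1 bounds the sampling error of the forward and backward pass. The further guarantees in [1, 2] add deterministic Lanczos and conjugate gradient errors to this bound. We do not revisit those estimates.

### 3.4 Related Work

The route in [1], which applies the Hanson–Wright inequality to an $\ell n\times\ell n$ block-diagonal matrix, follows Meyer et al. [7]. Rudelson and Vershynin [5] prove that inequality by decoupling and Gaussian comparison. For Rademacher vectors, Cortinovis and Kressner [8] use logarithmic Sobolev inequalities, and Skórski [9] uses hypercontractivity. The direct argument of Roosta-Khorasani and Ascher [10] bounds the error relative to the trace of a positive semi-definite matrix, which does not give (4).

The closest work is Ziemann's [6]. His first step is also ours: average over the last coordinate using its sub-Gaussian bound. He then rewrites the resulting square as an integral over a new Gaussian variable, whereas we absorb it into the matrix. This removes the Gaussian replacement, the spectral theorem, rotation invariance and the chi-squared estimate, at the cost of one norm inequality, (S2) below. For general sub-Gaussian entries both proofs need a bound on the Laplace transform of $x^2$ and the Cauchy–Schwarz inequality, which we use only in one variable.

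A joint scalar bound similar to (1) appears in Skórski's recent work [11]. It obtains sharp constants when the variance proxy equals the variance, again through Gaussian comparison and diagonalization. We do not aim for sharp constants. Our proof does not owe its brevity to a weaker form of inequality, however, since the same induction yields the full Hanson–Wright inequality (Remark S1).

The rank-one update imitates the Schur complement that arises in exact Gaussian integration. The tools in Section S2 are known. In particular, the transfer from Gaussian to spherical vectors by Jensen's inequality is a standard device, which we recall from Epperly's expository writing on trace estimation. The truncation used for convex concentration is Adamczak's [12], with an independent copy replacing his lemmas on medians.

## 4 Conclusion

The variance reduction theorem follows from a scalar inequality, an induction on the dimension and Markov's inequality. The induction closes because an off-diagonal column counts twice in the squared Frobenius norm. One copy pays for the change in the trace, and the other pays for the growth of the remaining matrix. The resulting rate cannot be improved under (3) alone, so faster rates require more information about the residual or a different estimator.

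---

# Supplementary Material

All proofs are given below. None of them invokes a result from the references.

## S1 Main Theoretical Results and Proofs

### S1.1 Elimination

*Proof of Lemma 1.* We use induction on $n$. For $n=0$ both sides of (2) equal one. For $n\ge1$, separate the last coordinate $x$ and write

$$z=\begin{pmatrix}y\\x\end{pmatrix},\qquad M=\begin{pmatrix}B&a\\a^\top&d\end{pmatrix},\qquad B'=B+c\,aa^\top.$$

Then $\|M\|_F^2=\|B\|_F^2+2\|a\|_2^2+d^2$ and $Q_M(z)=Q_B(y)+d(x^2-1)+2(a^\top y)x$. Since $|d|\le\frac1{2c}$ and $x$ is independent of $y$, inequality (1) gives

$$\mathbb E\big[e^{Q_M(z)}\,\big|\,y\big]\le\exp\big(Q_B(y)+c(a^\top y)^2+cd^2\big)=\exp\big(Q_{B'}(y)+c\|a\|_2^2+cd^2\big).\tag{S1}$$

By the triangle inequality,

$$\|B'\|_F^2\le\|B\|_F^2+\big(2c\|B\|_F+c^2\|a\|_2^2\big)\|a\|_2^2\le\|B\|_F^2+\|a\|_2^2,\tag{S2}$$

because $2u\le\frac12+2u^2$ with $u=c\|B\|_F$ bounds the bracket by $\frac12+2c^2\|M\|_F^2\le1$. In particular $\|B'\|_F\le\|M\|_F$, so the induction hypothesis applies to $B'$. Taking expectations in (S1) and using (S2),

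$$\mathbb Ee^{Q_M(z)}\le\exp\Big(c\big(\|B'\|_F^2+\|a\|_2^2+d^2\big)\Big)\le\exp\big(c\|M\|_F^2\big).\qquad\square$$

### S1.2 Error Bound using Preconditioning

*Proof of Theorem 1.* Inequality (2) holds by Lemma 1 for Rademacher vectors, and by Section S2 for the other types. We may assume $\Delta\ne0$. The symmetric matrix $S=(\Delta+\Delta^\top)/(2\|\Delta\|_F)$ satisfies $\|S\|_F\le1$ and

$$\tau-\operatorname{tr}(A)=\frac{\|\Delta\|_F}{\ell}\sum_{i=1}^\ell Q_S(z_i).$$

Put $t=\sqrt{8c\log(\delta^{-1})/\ell}\le1$ and $\lambda=t/(2c)$. For either sign, Markov's inequality, independence and (2) with $M=\pm\lambda S$ give

$$\mathbb P\Big(\pm\sum_{i=1}^\ell Q_S(z_i)>\ell t\Big)\le e^{\ell(c\lambda^2-\lambda t)}=e^{-\ell t^2/(4c)}=\delta^2.$$

Hence $|\tau-\operatorname{tr}(A)|\le t\|\Delta\|_F$ outside an event of probability at most $2\delta^2\le\delta$. Inserting (3) yields (4). $\square$

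## S2 Other Random Vectors

We verify (2) for the remaining rows of Table 1. For centered $Y$ and $|\theta|\le1$, comparing power series term by term gives

$$\mathbb Ee^{\theta Y}\le1+\theta^2\big(\mathbb Ee^{|Y|}-1\big).\tag{S3}$$

**Sub-Gaussian Entries** By Lemma 1 it suffices to check (1). Unit variance forces $\sigma\ge1$. With an independent $w\sim\mathcal N(0,1)$,

$$\mathbb Ee^{x^2/(4\sigma^2)}=\mathbb Ee^{xw/(\sqrt2\sigma)}\le\mathbb Ee^{w^2/4}=\sqrt2.$$

So $Y=(x^2-1)/(4\sigma^2)$ has $\mathbb Ee^{|Y|}\le\sqrt2\,e^{1/4}<2$. For $|d|\le1/(8\sigma^2)$, Cauchy–Schwarz and (S3) give

$$\mathbb Ee^{d(x^2-1)+2sx}\le\big(\mathbb Ee^{8\sigma^2dY}\;\mathbb Ee^{4sx}\big)^{1/2}\le e^{32\sigma^4d^2+4\sigma^2s^2}.$$

This implies (1) with $c=32\sigma^4$.

**Gaussian Vectors** These are already covered, but a direct calculation improves the constant. For $|d|\le\frac16$, the logarithm of the left side of (1) is

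$$-d-\tfrac12\log(1-2d)+\frac{2s^2}{1-2d}\le\frac{d^2+2s^2}{1-2|d|}\le3(d^2+s^2).$$

Thus (2) holds for $w\sim\mathcal N(0,I)$ with $c=3$.

The normalized vector $z=\sqrt n\,w/\|w\|_2$ is independent of $\|w\|_2$, and $\mathbb E\|w\|_2^2=n$. Therefore $Q_M(z)=\mathbb E[Q_M(w)\mid z]$. Jensen's inequality gives $\mathbb Ee^{Q_M(z)}\le\mathbb Ee^{Q_M(w)}$, so the same constant works for $z$.

**Vectors of Length $\sqrt n$** Here $\|zz^\top-I\|_F^2=n^2-n$, so $|Q_M(z)|\le n\|M\|_F$. Since $Q_M(z)$ is centered and $e^u\le1+u+u^2$ for $|u|\le1$, inequality (2) holds with $c=n^2$.

**Convex Concentration** This case is needed only for the wider class of vectors in [2]. Let $N$ be positive semi-definite with $\|N\|_F\le1$. Fix $u\ge1$ and put $R=2\beta\sqrt u$. The map $v\mapsto\|Nv\|_2$ is convex and 1-Lipschitz, and $\mathbb E\|Nz\|_2\le\|N\|_F\le1$. Hence $\mathbb P(\|Nz\|_2>R)\le2e^{-u}$. Following [12], define

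$$f(v)=\sup_{\|Nh\|_2\le R}\big(2h^\top Nv-h^\top Nh\big).$$

The bracket equals $v^\top Nv-(v-h)^\top N(v-h)$, so $f(v)=v^\top Nv$ whenever $\|Nv\|_2\le R$. Moreover, $f$ is convex and $2R$-Lipschitz. Thus $|z^\top Nz-\mathbb Ef(z)|\le4\beta^2u$ outside an event of probability at most $4e^{-u}$.

Any symmetric $S$ with $\|S\|_F=1$ is a difference of two such matrices $N$. Apply the last bound to both, for $z$ and for an independent copy $z'$. The centered variable $Y=(Q_S(z)-Q_S(z'))/(32\beta^2)$ then satisfies

$$\mathbb P(|Y|>u/2)\le16e^{-u}.$$

This also holds trivially for $0\le u<1$. Consequently $\mathbb Ee^{|Y|}-1=\int_0^\infty e^r\,\mathbb P(|Y|>r)\,dr\le16$. For $|\lambda|\le1/(32\beta^2)$, Jensen's inequality in $z'$ and (S3) give

$$\mathbb Ee^{\lambda Q_S(z)}\le\mathbb Ee^{32\beta^2\lambda Y}\le\exp\big(2^{14}\beta^4\lambda^2\big).$$

This implies (2) with $c=2^{14}\beta^4$. $\square$

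## S3 Additional Results

*Proof of Proposition 1.* (a) We have $\gamma\le1$ and $\ell^{-1/2}\le g(\ell)/\gamma$. So $\ell\ge8c\gamma^{-2}\log(\delta^{-1})$ meets the hypothesis of Theorem 1, and (4) implies the claimed bound.

(b) Take Rademacher vectors, $c_\Delta=1$ and

$$A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\Delta=g(\ell)A,\qquad\tilde A=A-\Delta.$$

These matrices satisfy (3) and are positive definite for $\ell\ge2$. We have

$$\frac{\tau-\operatorname{tr}(A)}{\ell^{-1/2}g(\ell)\|A\|_F}=\sqrt{\frac{2}{5\ell}}\,\sum_{i=1}^\ell z_{i1}z_{i2}.$$

The summands are independent random signs, so the right side converges in distribution to $\mathcal N(0,2/5)$. The claimed bound would confine its absolute value to at most $\sqrt{c_H\log(\delta^{-1})}\,\sqrt\ell\,g(\ell)$. Since $\gamma=0$, this threshold tends to zero along a sequence $\ell\to\infty$, for any fixed $c_H$ and $\delta$. Along that sequence, the probability that the bound holds tends to zero. The same example excludes every rate $o(\ell^{-1/2}g(\ell))$. $\square$

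**Remark S1** (The Full Hanson–Wright Inequality)
Although Theorem 1 does not need it, Lemma 1 remains true under the weaker assumption $\|M\|_2\le\frac1{2c}$. Step (S1) is unchanged. For any $v\in\mathbb R^{n-1}$, put $s=a^\top v$ and evaluate the quadratic form of $M$ at $(v,cs)$:

$$v^\top Bv+2cs^2+dc^2s^2\le\tfrac1{2c}\big(\|v\|_2^2+c^2s^2\big).$$

Since $d\ge-\frac1{2c}$, this gives $v^\top B'v\le\frac1{2c}\|v\|_2^2$. Also $B'\succeq B\succeq-\frac1{2c}I$, so $\|B'\|_2\le\frac1{2c}$ and the induction hypothesis applies. In place of (S2), use

$$\|B'\|_F^2-\|B\|_F^2=c\,a^\top(B+B')a\le\|a\|_2^2.$$

The induction then closes as before.

Now let $M\ne0$ be any symmetric matrix and $t>0$. Apply this version of the lemma to $\pm\lambda M$ with $\lambda=\frac1{2c}\min\big(t/\|M\|_F^2,\,1/\|M\|_2\big)$. Markov's inequality yields

$$\mathbb P\big(|z^\top Mz-\operatorname{tr}(M)|>t\big)\le2\exp\left(-\frac1{4c}\min\left(\frac{t^2}{\|M\|_F^2},\frac t{\|M\|_2}\right)\right).$$
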